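# A Short Pathwise Convergence Proof for Accelerated Past-Extragradient Methods with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh and Nguyen-Trung proved that their variance-reduced accelerated past-extragradient method attains $\mathcal O(1/k^2)$ and $o(1/k^2)$ rates on the squared residual of a co-hypomonotone generalized equation, and that its iterates converge almost surely. We give a shorter proof with the same hypotheses and constants. It rests on one descent inequality, valid on every sample path and for all reference points at once. Centering this inequality at a cluster point yields both the $o(1/k^2)$ rate and the convergence of the iterates. Dominated convergence then gives the rate in expectation. No supermartingale theorem or Opial-type lemma is needed. The argument also covers their second result, on control-variate estimators, under a condition used in its original proof. An example shows that this condition cannot simply be dropped.

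*Key words:* past-extragradient method; acceleration; variance reduction; co-hypomonotonicity; generalized equation.

## 1. Introduction.

This paper gives a short proof of the main theorem of Tran-Dinh and Nguyen-Trung [12]. Their method, VAPEG, is an accelerated stochastic version of Popov's scheme [7] for the **generalized equation**

$$
\text{find } x^\star\in\mathbb R^p \text{ with } 0\in\Phi x^\star,\qquad \Phi:=G+T. \tag{GE}
$$

Here $G:\mathbb R^p\to\mathbb R^p$, $T:\mathbb R^p\rightrightarrows\mathbb R^p$, and $\mathrm{zer}(\Phi)\neq\emptyset$. We fix one solution $x^\star$.

**1.1. Problem classes and assumptions.** We work in the setting of [12].

**Assumption 1 (Oracle).** $Gx=\mathbb E_\xi[\mathbf G(x,\xi)]$ for a stochastic oracle $\mathbf G$ of bounded variance.

We write $D(x,y):=(\mathbb E_\xi\|\mathbf G(x,\xi)-\mathbf G(y,\xi)\|^2)^{1/2}$. This quantity obeys the triangle inequality.

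**Assumption 2 (Lipschitz-type condition).** For some $L>0$, $\alpha\in[0,1]$, and all $x,y$,
$$
\alpha\|Gx-Gy\|^2+(1-\alpha)D(x,y)^2\le L^2\|x-y\|^2 .
$$

**Assumption 3 (Co-hypomonotonicity-type condition).** For some $\rho_n\ge\rho_c\ge0$ and all $(x,w),(x',w')\in\mathrm{gra}(\Phi)$,
$$
\langle w-w',x-x'\rangle\ge-\rho_n\|w-w'\|^2+\rho_cD(x,x')^2 .
$$

**Class 1** is the case $\alpha=1$, $\rho_c=0$. **Class 2** is the case $\alpha<1$, $\rho_c>0$. In both, $G$ is $L$-Lipschitz by Jensen's inequality. We do not need the separate weak Minty assumption that [12] imposes on Class 2.

**1.2. Motivation and challenges.** An $\mathcal O(1/k^2)$ rate only requires a bounded Lyapunov function. The $o(1/k^2)$ rate and the convergence of the iterates are harder. In [12], they are obtained by showing that each term of the Lyapunov function has a limit. This is done once in expectation and again almost surely. The exceptional null sets depend on the reference solution, so a density argument is also required.

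**1.3. Our goal and approach.** We avoid these steps through three observations.

- VAPEG is an inexact proximal step anchored at the *updated* point $z^{k+1}$. In this form, the main computation consists of two uses of one bilinear identity.
- The resulting inequality is deterministic, so its reference point may depend on the whole sample path. At a suitable cluster point, the entire Lyapunov function tends to zero.
- The assumptions on the estimator are needed only to bound $\mathbb E\sum_k k^2\|e^k\|^2$, where $e^k$ is the estimation error.

**1.4. Our contributions.**

(a) We prove Main result 1 of [12], namely its Theorems 1 and 2, in full. The parameter ranges and all constants are unchanged.

(b) The proof also shows that $\mathbb E[\sup_k k^2\|Gx^k+v^k\|^2]<\infty$, and that the iterates converge even if $\mathrm{gra}(\Phi)$ is not closed.

(c) The same Lyapunov function gives the control-variate result [12, Theorem 3] under a condition implied by the one its original proof uses. As printed, that theorem allows arbitrary variation of a parameter $\Theta_k$. We show that its summability bounds fail in that generality.

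**1.5. Related work and comparison.** Table 1 compares the two proofs.

*Table 1. Ingredients of the proofs of Theorems 1–3.*

| | [12] | This paper |
|---|---|---|
| Technical lemmas | seven, plus four quoted | three |
| Lyapunov functions | one per class | one |
| Robbins–Siegmund theorem | three uses for Theorem 2 | not used |
| $o(1/k^2)$ in expectation | separate limit analysis | dominated convergence |
| Convergence of iterates | density argument and stochastic Opial lemma | same step as the $o(1/k^2)$ rate |

*(a) Anchored methods.* Potentials of the type used here come from anchored extragradient methods [5, 13]. Moving anchors were studied in [1]. Deterministic $o(1/k^2)$ rates and convergence of iterates were proved in [11, 14]. Our Lyapunov function is a small modification of those in [12] and [14, (11)]. Reading extragradient-type steps as inexact proximal steps is classical [6, 8], and Jiang and Yoon [4] develop this view for a fixed anchor.

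*(b) Convergence arguments.* Recentering at a cluster point is the standard device for quasi-Fejér sequences [2, Chapter 5]. For a deterministic moving-anchor method, Sun, Zhang, and Zhao [9] also deduce a little-$o$ rate from the convergence of the anchor. The shift $x\mapsto x+\rho_nw$, which makes a co-hypomonotone graph monotone, is well known; see [3].

*(c) Stochastic methods.* The estimator classes are those of [10, 12]. We keep three devices from [12]: paying for the anchor error with the decrease of $1/\gamma_k$, the Young weights $9$ and $9/8$, and the three-term splitting of $D(y^k,y^{k-1})$. No result from any of these works is assumed.

**1.6. Paper organization.** Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 derives them from three lemmas. Appendix A proves the lemmas, and Appendix B contains the counterexample.

## 2. Background and Preliminaries.

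**2.1. Notation.** We write $\mathbb E_k$ for expectation conditional on the history before the $k$-th estimate is drawn. Fix $s>2$ and set
$$
t_k:=k+s+1,\qquad \gamma:=\frac{s-2}{32(s-1)}\in\Big(0,\frac1{32}\Big),\qquad q:=\frac{(s+1)^2}{s^2}.
$$
The constants of [12] are built from the following two numbers:
$$
\begin{aligned}
\varphi&:=\frac{9(85s-134)}{64(s-1)}+\frac{9(s-2)}{64}=\frac{81}{16}+\frac92(s+48)\gamma,\\
B&:=\varphi+\frac{25s-34}{2(s-2)}=\varphi+\frac92+\frac1{4\gamma}.
\end{aligned}
$$

**2.2. A bilinear identity.** If $t=m+s$, then expanding both sides shows that, for any vectors $h,h^+,l,l^+$,
$$
\langle th^+-mh,\;tl^+-ml\rangle=tm\langle h^+-h,\;l^+-l\rangle+st\langle h^+,l^+\rangle-sm\langle h,l\rangle. \tag{1}
$$

## 3. The VAPEG Method for the General Case.

**3.1. The algorithm.** Take $x^0$ and $v^0\in Tx^0$, and let $z^0=y^{-1}=x^0$. Let $\widetilde Gy^k$ be an estimate of $Gy^k$, and write $d^k:=\widetilde Gy^{k-1}+v^k$. The iterates satisfy
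$$
\left\{\begin{aligned}
\hat x^k&=\tfrac{t_k-s}{t_k}x^k+\tfrac s{t_k}z^k,\\
y^k&=\hat x^k-(\eta-\beta_k)d^k,\\
x^{k+1}&=\hat x^k-\eta d^{k+1}+\beta_kd^k,\qquad v^{k+1}\in Tx^{k+1},\\
z^{k+1}&=z^k-\tfrac{\gamma_k}s d^k.
\end{aligned}\right. \tag{VAPEG}
$$
The third line is one evaluation of the resolvent of $\eta T$. The parameters are $\eta>0$ and
$$
\gamma_k:=\frac{\gamma\eta\, t_{k-1}}{t_k},\qquad \beta_k:=\frac{(6\gamma\eta+2\rho_n)(k+1)-\gamma_k}{t_k}.
$$
The residuals and the estimation error are
$$
w^k:=Gx^k+v^k,\qquad \hat w^k:=Gy^{k-1}+v^k,\qquad e^k:=\widetilde Gy^k-Gy^k .
$$

**3.2. Main result 1: Convergence of VAPEG.**

**3.2.1. The error condition.** Suppose that there are constants $\kappa\in(0,1]$, $\Theta\ge0$, $\delta_k\ge0$, and random variables $\Delta_k\ge0$ such that, for $k\ge0$,
$$
\mathbb E_k\|e^k\|^2\le\mathbb E_k\Delta_k\le(1-\kappa)\Delta_{k-1}+\Theta L^2\|x^k-y^{k-1}\|^2+\frac{\delta_k}{t_k^2}. \tag{2}
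$$
Throughout, we use the initial conventions $e^{-1}=0$ and $\Delta_{-1}=0$ of [12, Section 5]. We put $\mathcal S_K:=\sum_{k=0}^K\delta_k$.

**3.2.2. Rates in expectation.** In our notation, the constants of [12, Theorem 1] are
$$
\Lambda_0:=\frac{B+\gamma}{1-(1-\kappa)q},\qquad \omega:=\frac\varphi4+2\gamma+2q\Lambda_0\Theta,\qquad \lambda:=\frac1{\sqrt{2(s+1)(1+\omega)}},
$$
$$
C_0^2:=\frac{128(s-1)}{19s+10},\qquad
\mathcal R_0^2:=\frac{(1-6\gamma)s^2-(s-1)\gamma}2\|w^0\|^2+\frac{s^3}{2\gamma\eta^2}\|x^0-x^\star\|^2 .
$$

**Theorem 1** ([12, Theorem 1]). *Let (GE) belong to Class 1. Suppose that (2) holds with $\frac{2s+1}{(s+1)^2}<\kappa\le1$, and that $\frac{8(s-1)\rho_n}{s-2}\le\eta\le\frac\lambda L$. Then:*

*(a) For every $K\ge0$,*
$$
\begin{aligned}
\sum_{k=0}^K\frac{(s-2)(4s-7)}{s-1}(k+1)\,\mathbb E\|w^k\|^2&\le64(\mathcal R_0^2+\Lambda_0\mathcal S_K),\\
\sum_{k=0}^Ks(k+s+1)\,\mathbb E\|\hat w^{k+1}\|^2&\le2(\mathcal R_0^2+\Lambda_0\mathcal S_K).
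\end{aligned}
$$

*(b) For every $k\ge0$,*
$$
\mathbb E\|w^k\|^2\le\frac{C_0^2(\mathcal R_0^2+\Lambda_0\mathcal S_k)}{(k+s)^2},\qquad
\mathbb E\|\hat w^k\|^2\le\frac{2C_0^2(\mathcal R_0^2+\Lambda_0\mathcal S_k)}{(k+s)^2}.
$$

*(c) If $\mathcal S_\infty<\infty$, then $k^2\mathbb E\|w^k\|^2\to0$ and $k^2\mathbb E\|\hat w^k\|^2\to0$.*

*(d) If $\mathcal S_\infty<\infty$, then $\mathbb E\|w^k\|^2\le\epsilon^2$ after $\mathcal O(1/\epsilon)$ iterations and resolvent evaluations.*

In [12], the stepsize satisfies $\eta<\lambda/L$. The further hypothesis $L\rho_n<4\gamma\lambda$ stated there says that the stepsize interval is nonempty.

**3.2.3. Almost sure convergence.**

**Theorem 2** ([12, Theorem 2]). *In the setting of Theorem 1, let $\mathcal S_\infty<\infty$. Then, almost surely:*

*(a) $\sum_k(k+1)\|w^k\|^2<\infty$ and $\sum_k(k+s)\|\hat w^k\|^2<\infty$.*

*(b) $k^2\|w^k\|^2\to0$ and $k^2\|\hat w^k\|^2\to0$.*

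*(c) The sequences $x^k$, $y^k$, and $z^k$ converge to a common random limit. If $\mathrm{gra}(\Phi)$ is closed, this limit lies in $\mathrm{zer}(\Phi)$.*

## 4. Convergence of VAPEG with Control Variate Estimators.

**4.1. The estimator class.** For Class 2, condition (2) is replaced by
$$
\mathbb E_k\|e^k\|^2\le\mathbb E_k\Delta_k\le(1-\kappa_k)\Delta_{k-1}+\Theta_kD(y^k,y^{k-1})^2+\frac{\delta_k}{t_k^2}, \tag{3}
$$
with parameters $\kappa_k\in(0,1]$ and $\Theta_k\ge\underline\Theta>0$.

**4.2. Main result 2: Convergence under (3).** The corresponding constants of [12] are
$$
\hat\omega:=\frac\varphi4+2\gamma+\frac{16\gamma}{1-\alpha},\qquad \hat\lambda:=\frac1{\sqrt{2(s+1)(1+\hat\omega)}},
$$
$$
\Gamma:=\frac{3(s+1)B}q,\qquad \hat\Lambda_0:=\frac{4\gamma\rho_c}{3(s+1)\rho_n\underline\Theta}.
$$

**Theorem 3.** *Let (GE) belong to Class 2, let (3) hold, and let $\frac{8(s-1)\rho_n}{s-2}\le\eta\le\frac{\hat\lambda}L$. Suppose that some nondecreasing sequence $\{c_k\}$ satisfies*
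$$
\frac{\eta\Gamma\Theta_k}{\rho_c}\cdot\frac{t_k}{(s+1)(k+1)}\le c_k\le1-(1-\kappa_k)\frac{t_k^2}{t_{k-1}^2}. \tag{4}
$$
*Then all conclusions of Theorems 1 and 2 hold with $\hat\Lambda_0$ in place of $\Lambda_0$.*

**Remark 1.** The statement of [12, Theorem 3] assumes, instead of (4), that
$$
\kappa_k\ge\frac{\eta\Gamma\Theta_k}{\rho_c}+\frac2{t_k}. \tag{5}
$$
The two conditions are related as follows.

(i) The original proof uses [12, Lemma 10]. That lemma requires one constant $\bar c$ to satisfy (4) for all $k$, with the left side multiplied by $q>1$. Theorem 3 therefore covers every case in which the lemma applies.

(ii) If $\Theta_k$ is nondecreasing, then (5) implies (4) with $c_k=\eta\Gamma\Theta_k/\rho_c$. Indeed, $t_k\le(s+1)(k+1)$, and
$$
(1-\kappa_k)t_k^2\le(1-c_k)t_k^2-2t_k\le(1-c_k)t_{k-1}^2 .
$$
This includes the L-SVRG, SAGA, and L-SARAH schedules of [12, Corollaries 2–4]. They satisfy (5) with $\Theta_k$ replaced by a constant upper bound, and this replacement preserves (3).

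(iii) For arbitrary $\Theta_k$, condition (5) is not sufficient; see Appendix B.

## 5. The Proofs of Theorems 1, 2, and 3.

**5.1. Normalization and the anchored form.** Multiply $G,\mathbf G,\widetilde G,T,L$ by $\eta$. Multiply $\Delta_k,\delta_k$ by $\eta^2$, and divide $\rho_n,\rho_c,\beta_k,\gamma_k$ by $\eta$. The points $x^k,y^k,z^k$ are now generated with stepsize $1$. All hypotheses are preserved, and both sides of each claimed bound are multiplied by $\eta^2$. Hence **we assume $\eta=1$** in this section and in Appendix A.

To treat both classes together, put
$$
(\chi,\Lambda):=\begin{cases}\big(2\gamma+2q\Lambda_0\Theta,\ \Lambda_0\big)&\text{for Class 1},\\[2pt] \big(2\gamma+\frac{16\gamma}{1-\alpha},\ \hat\Lambda_0\big)&\text{for Class 2}.\end{cases}
$$
The stepsize conditions give
$$
\rho_n\le4\gamma,\qquad b:=6\gamma+2\rho_n\le14\gamma,\qquad \Big(1+\frac\varphi4+\chi\Big)L^2\le\frac1{2(s+1)}. \tag{6}
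$$
Since $t_k\beta_k=b(k+1)-\gamma_k$ and $sz^k-\gamma_kd^k=sz^{k+1}$, the scheme (VAPEG) yields
$$
\begin{aligned}
t_k\big(x^{k+1}-z^{k+1}+d^{k+1}\big)&=(k+1)\big(x^k-z^{k+1}+b\,d^k\big),\\
x^{k+1}-y^k&=d^k-d^{k+1}.
\end{aligned} \tag{7}
$$

**5.2. The Lyapunov function and key lemmas.** Let $C:=2+(s+34)\gamma$ and $N:=9C+5$. These compare with the constants of [12] as follows (see Appendix A.4):
$$
\tfrac98C\le1+\tfrac\varphi4,\qquad N<\tfrac{2B}q. \tag{8}
$$
Put $u^k:=x^k+\rho_nw^k$ and $\varepsilon_k:=t_k(\|e^k\|+L\|x^{k+1}-y^k\|)$, so that $\varepsilon_{-1}=0$. Lipschitz continuity gives
$$
t_{k-1}\|\hat w^k-w^k\|\le\varepsilon_{k-1},\qquad t_{k-1}\|d^k-w^k\|\le\varepsilon_{k-1}. \tag{9}
$$
Our reference points come from the set
$$
\mathcal M:=\{\bar x:\ \langle w,x-\bar x\rangle\ge-\rho_n\|w\|^2\ \text{ for all }(x,w)\in\mathrm{gra}(\Phi)\}.
$$
By Assumption 3 and continuity, $\bar x\in\mathcal M$ whenever $(\bar x,0)$ lies in the closure of $\mathrm{gra}(\Phi)$. In particular, $x^\star\in\mathcal M$. Define
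$$
\begin{aligned}
V_k(\bar x):={}&\Big[(1-b)t_{k-1}^2-\frac{s^2}5\Big]\|w^k\|^2+2st_{k-1}\langle w^k,u^k-z^k\rangle\\
&+\frac{s^2(s-1)}{\gamma_k}\|z^k-\bar x\|^2+(C-1)\varepsilon_{k-1}^2,\\[4pt]
H_k:={}&\chi L^2t_k^2\|x^{k+1}-y^k\|^2+2\rho_ct_k(k+1)D(x^{k+1},x^k)^2 .
\end{aligned}
$$

The first two lemmas are deterministic. They use neither (2) nor (3).

**Lemma 1 (Descent).** *For any errors $\{e^k\}$, any $\bar x\in\mathcal M$, and any $k\ge0$,*
$$
V_k(\bar x)\ge\frac2{C_0^2}t_{k-1}^2\|w^k\|^2+\|z^k-\bar x\|^2+\varepsilon_{k-1}^2\ge\frac{t_{k-1}^2}{C_0^2}\|\hat w^k\|^2, \tag{10}
$$
$$
V_{k+1}(\bar x)+(4s-6)\gamma(k+1)\|w^k\|^2+st_k\|\hat w^{k+1}\|^2+H_k\le V_k(\bar x)+Nt_k^2\|e^k\|^2. \tag{11}
$$

**Lemma 2 (Convergence along a path).** *If $\sum_kt_k^2\|e^k\|^2<\infty$, then there is $\bar x\in\mathcal M$ such that $V_k(\bar x)\to0$ and $x^k,y^k,z^k\to\bar x$.*

The third lemma is the only place where the estimator enters.

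**Lemma 3 (Accumulated error).** *Under the hypotheses of Theorem 1 or Theorem 3, for every $K\ge0$,*
$$
\frac{2B}q\sum_{k=0}^Kt_k^2\,\mathbb E\|e^k\|^2\le\sum_{k=0}^K\mathbb EH_k+2\Lambda\mathcal S_K<\infty. \tag{12}
$$

**5.3. The proof of the theorems.**

**Step 1 (Bounds in expectation).** Since $z^0=x^0$ and $\gamma_0=\gamma s/(s+1)$,
$$
V_0(x^\star)=\Big(\frac45-6\gamma\Big)s^2\|w^0\|^2+\frac{s(s^2-1)}\gamma\|x^0-x^\star\|^2\le2\mathcal R_0^2 .
$$
Sum (11) with $\bar x=x^\star$, take expectations, and use (12). This gives
$$
\begin{aligned}
&\mathbb EV_{K+1}(x^\star)+\sum_{k=0}^K\mathbb E\Big[(4s-6)\gamma(k+1)\|w^k\|^2+st_k\|\hat w^{k+1}\|^2\Big]\\
&\qquad+\Big(\frac{2B}q-N\Big)\sum_{k=0}^Kt_k^2\,\mathbb E\|e^k\|^2\le2(\mathcal R_0^2+\Lambda\mathcal S_K).
\end{aligned} \tag{13}
$$
By (8) and (10), every term on the left is nonnegative. Since $32\gamma=\frac{s-2}{s-1}$, Theorem 1(a) follows. We also have $\mathbb EV_k(x^\star)\le2(\mathcal R_0^2+\Lambda\mathcal S_k)$ for all $k\ge0$. Together with (10), this proves Theorem 1(b), and hence 1(d).

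**Step 2 (Almost sure convergence).** Let $\mathcal S_\infty<\infty$. By (13), both series in Theorem 2(a) have finite expectation, so they are finite almost surely. Likewise,
$$
W:=V_0(x^\star)+N\sum_{k=0}^\infty t_k^2\|e^k\|^2
$$
is integrable. Thus Lemma 2 applies on almost every path. It gives a common limit $\bar x$ of the iterates, which is measurable as an almost sure limit. Since $V_k(\bar x)\to0$, (10) proves Theorem 2(b). Finally, $(x^k,w^k)\to(\bar x,0)$, so $0\in\Phi\bar x$ if the graph is closed. This proves Theorem 2(c).

**Step 3 (The $o(1/k^2)$ rates in expectation).** By (11), $V_k(x^\star)\le W$ for all $k$. By (10), both $k^2\|w^k\|^2$ and $k^2\|\hat w^k\|^2$ are therefore at most $C_0^2W$. They tend to zero almost surely, so dominated convergence proves Theorem 1(c).

These steps apply to both classes, so Theorem 3 is proved as well. $\square$

## Appendix A. The Proofs of Lemmas 1, 2, and 3.

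### A.1. The proof of Lemma 1.

Fix $k$ and write $t=t_k$, $\tau=t-1$, and $m=t-s=k+1$. We drop the index $k$ from vectors and mark the index $k+1$ by ${}^+$. Note that
$$
s\le\tau,\qquad m\le\tau,\qquad tm\le\tau^2,\qquad t\le(s+1)m.
$$
Let $r:=d-w$. By (9), $\tau\|r\|\le\varepsilon_{k-1}$ and $t\|r^+\|\le\varepsilon_k$. Assumption 3 and $\bar x\in\mathcal M$ give
$$
\langle w^+-w,u^+-u\rangle\ge\rho_cD(x^+,x)^2,\qquad \langle w,u-\bar x\rangle\ge0. \tag{14}
$$

**Step 1 (The lower bound).** By (14) and Young's inequality,
$$
2s\tau\langle w,u-z\rangle\ge2s\tau\langle w,\bar x-z\rangle\ge-2\gamma\tau^2\|w\|^2-\frac{s^2}{2\gamma}\|z-\bar x\|^2 .
$$
Using $b\le14\gamma$, $s\le\tau$, and $\gamma_k\le\gamma$, we obtain
$$
V_k(\bar x)\ge\big(\tfrac45-16\gamma\big)\tau^2\|w\|^2+\|z-\bar x\|^2+\varepsilon_{k-1}^2 .
$$
Since $\frac45-16\gamma\ge\frac34-\frac{29}2\gamma=2/C_0^2$, the first inequality of (10) holds. The second follows from $\tau^2\|\hat w\|^2\le2\tau^2\|w\|^2+2\varepsilon_{k-1}^2$ and $C_0^2\ge2$.

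**Step 2 (The proximal step).** Let $g:=tw^+-mw$. By (7),
$$
\begin{aligned}
t(u^+-z^+)-m(u-z^+)&=-td^++bmd+\rho_ng\\
&=-\tfrac{1-b}2(tw^++mw)-\tfrac{1+6\gamma}2g-tr^++bmr .
\end{aligned}
$$
Take the inner product with $2g$. On the left, apply (1) and then (14). We get
$$
\begin{aligned}
&(1-b)t^2\|w^+\|^2+2st\langle w^+,u^+-z^+\rangle+2\rho_ctmD(x^+,x)^2+Q\\
&\qquad\le(1-b)m^2\|w\|^2+2sm\langle w,u-z^+\rangle,
\end{aligned} \tag{15}
$$
where
$$
Q:=\langle g,g+2tr^+\rangle+6\gamma\|g\|^2-2bm\langle g,r\rangle .
$$
The last two terms of $Q$ sum to at least $-\frac{b^2}{6\gamma}m^2\|r\|^2\ge-33\gamma\varepsilon_{k-1}^2$. For the first term, apply (1) again, with $l^+=w^++2r^+$ and $l=w$. Since $r^+=(\hat w^+-w^+)+e$,
$$
\begin{aligned}
\langle g,g+2tr^+\rangle={}&tm\big(\|d^+-w\|^2-\|r^+\|^2\big)\\
&+st\big(\|\hat w^+\|^2-\|\hat w^+-w^+\|^2+2\langle w^+,e\rangle\big)-sm\|w\|^2 .
\end{aligned}
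$$
By (7), (9), Young's inequality, and $tm+st=t^2$,
$$
\begin{aligned}
tm\|d^+-w\|^2&\ge\tfrac{tm}2\|d^+-d\|^2-tm\|r\|^2\ge\tfrac{tm}2\|x^+-y\|^2-\varepsilon_{k-1}^2,\\
tm\|r^+\|^2+st\|\hat w^+-w^+\|^2&\le\varepsilon_k^2,\\
2st\langle w^+,e\rangle&\ge-\tfrac{s^2}5\|w^+\|^2-5t^2\|e\|^2 .
\end{aligned}
$$
Therefore
$$
\begin{aligned}
Q\ge{}&\tfrac{tm}2\|x^+-y\|^2+st\|\hat w^+\|^2-sm\|w\|^2-\tfrac{s^2}5\|w^+\|^2\\
&-5t^2\|e\|^2-\varepsilon_k^2-(1+33\gamma)\varepsilon_{k-1}^2 .
\end{aligned} \tag{16}
$$

**Step 3 (The anchor step).** From $m=\tau-(s-1)$, $s(z-z^+)=\gamma_kd$, and (14),
$$
2sm\langle w,u-z^+\rangle\le2s\tau\langle w,u-z\rangle+2\tau\gamma_k\langle w,d\rangle+2s(s-1)\langle w,z^+-\bar x\rangle .
$$
Since $d=w+r$ and $\gamma_k=\gamma\tau/t$, the middle term satisfies
$$
2\tau\gamma_k\langle w,d\rangle\le\gamma_k\big[(2\tau+1)\|w\|^2+\tau^2\|r\|^2\big]\le2\gamma\tau\|w\|^2+\gamma\varepsilon_{k-1}^2 .
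$$
For the last term, use $w=\frac s{\gamma_k}(z-z^+)-r$ and Young's inequality:
$$
2s\langle w,z^+-\bar x\rangle\le\frac{s^2}{\gamma_k}\big(\|z-\bar x\|^2-\|z^+-\bar x\|^2\big)+\frac{s^2}{\gamma\tau t}\|z^+-\bar x\|^2+\gamma\tau t\|r\|^2 .
$$
Now $\frac1{\gamma_k}-\frac1{\gamma\tau t}=\frac1{\gamma_{k+1}}$ and $(s-1)t\le s\tau$. Hence
$$
\begin{aligned}
2sm\langle w,u-z^+\rangle\le{}&2s\tau\langle w,u-z\rangle+2\gamma\tau\|w\|^2+(s+1)\gamma\varepsilon_{k-1}^2\\
&+\frac{s^2(s-1)}{\gamma_k}\|z-\bar x\|^2-\frac{s^2(s-1)}{\gamma_{k+1}}\|z^+-\bar x\|^2 .
\end{aligned} \tag{17}
$$

**Step 4 (Collecting terms).** Insert (16) and (17) into (15). The coefficients of $\varepsilon_{k-1}^2$ add up to $C-1$, so
$$
\begin{aligned}
&V_{k+1}(\bar x)+\phi\|w\|^2+st\|\hat w^+\|^2+\tfrac{tm}2\|x^+-y\|^2+2\rho_ctmD(x^+,x)^2\\
&\qquad\le V_k(\bar x)+C\varepsilon_k^2+5t^2\|e\|^2,
\end{aligned}
$$
where $\phi:=(1-b)(s-1)(\tau+m)-sm-\frac{s^2}5-2\gamma\tau$.

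We have $s-1=\frac s2+16\gamma(s-1)$ and $b\le14\gamma$, so $(1-b)(s-1)\ge\frac s2+2\gamma(s-1)$. Thus
$$
\phi\ge\frac{s(s-1)}2-\frac{s^2}5+2\gamma\big[(s-2)\tau+(s-1)m\big]\ge(4s-6)\gamma m .
$$
Finally, Young's inequality gives
$$
C\varepsilon_k^2\le9Ct^2\|e\|^2+\tfrac98CL^2t^2\|x^+-y\|^2,
$$
while (6) and (8) give $\frac{tm}2\ge\frac{t^2}{2(s+1)}\ge(\frac98C+\chi)L^2t^2$. This proves (11). $\square$

### A.2. The proof of Lemma 2.

Sum (11) with $\bar x=x^\star$ and use (10). The sequence $\{z^k\}$ is bounded, and the series $\sum(k+1)\|w^k\|^2$, $\sum t_k\|\hat w^{k+1}\|^2$, and $\sum H_k$ converge. Since $\chi>0$, we get $\varepsilon_k\to0$. Since $d^k=\hat w^k+e^{k-1}$, we also get $\sum t_{k-1}\|d^k\|^2<\infty$.

**Step 1 ($x^k-z^k\to0$).** Substitute $z^{k+1}=z^k-\frac{\gamma_k}sd^k$ on the right of the first line of (7). As $b+\gamma_k/s\le1$ and $k+1\le t_{k-1}$,
$$
t_k\|x^{k+1}-z^{k+1}\|\le t_{k-1}\|x^k-z^k\|+t_{k-1}\|d^k\|+t_k\|d^{k+1}\| .
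$$
Summing gives $t_{k-1}\|x^k-z^k\|\le2\sum_{j=0}^kt_{j-1}\|d^j\|$. By the Cauchy–Schwarz inequality,
$$
\|x^k-z^k\|^2\le4\sum_{j=0}^k\frac{t_{j-1}}{t_{k-1}}\cdot t_{j-1}\|d^j\|^2 .
$$
The right side tends to zero by dominated convergence for series.

**Step 2 (Recentering).** Since $\sum(k+1)\|w^k\|^2<\infty$ and the harmonic series diverges, $t_{k-1}\|w^k\|\to0$ along some subsequence. Pass to a further subsequence along which $z^k$ converges, say to $\bar x$. Along it, $(x^k,w^k)\to(\bar x,0)$, so $\bar x\in\mathcal M$. Each of the four terms of $V_k(\bar x)$ tends to zero along this subsequence.

Now apply (11) with this $\bar x$. For all $n\ge k$,
$$
0\le V_n(\bar x)\le V_k(\bar x)+N\sum_{j\ge k}t_j^2\|e^j\|^2 .
$$
The right side tends to zero along the subsequence, so $V_n(\bar x)\to0$ along the whole sequence. Then $z^k\to\bar x$ by (10), and $x^k\to\bar x$ by Step 1. Since $\varepsilon_k\to0$, also $y^k\to\bar x$. $\square$

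### A.3. The proof of Lemma 3.

Put $A_k:=t_k^2\,\mathbb E\Delta_k$. Then $A_{-1}=0$ and $t_k^2\,\mathbb E\|e^k\|^2\le A_k$. All sums below run over $0\le k\le K$.

**Step 1 (Finiteness).** Suppose that $A_j<\infty$ for all $j<k$. By (10) and (11), the vectors $d^j=\hat w^j+e^{j-1}$ with $j\le k$ are square integrable. So are $x^j$ and $y^j$ for $j\le k$, being linear combinations of $x^0,d^0,\dots,d^k$. Then (2), or (3) with Assumption 2, gives $A_k<\infty$. By induction every $A_k$ is finite, and by (11) so is every $\mathbb EH_k$.

**Step 2 (Class 1).** Since $t_k^2\le qt_{k-1}^2$, condition (2) gives
$$
A_k\le(1-\kappa)qA_{k-1}+q\Theta L^2t_{k-1}^2\,\mathbb E\|x^k-y^{k-1}\|^2+\delta_k .
$$
The hypothesis on $\kappa$ says that $(1-\kappa)q<1$. Sum over $k$, use $x^0=y^{-1}$, and multiply by $2\Lambda_0$:
$$
2(B+\gamma)\sum A_k\le2q\Lambda_0\Theta L^2\sum t_k^2\,\mathbb E\|x^{k+1}-y^k\|^2+2\Lambda_0\mathcal S_K .
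$$
This implies (12), because $q>1$ and $2q\Lambda_0\Theta\le\chi$.

**Step 3 (Class 2).** Write $D_k:=D(y^k,y^{k-1})$. By (3) and the upper bound in (4),
$$
\frac{A_k}{c_k}\le\frac{A_{k-1}}{c_k}-A_{k-1}+\frac{\Theta_kt_k^2\,\mathbb ED_k^2+\delta_k}{c_k}.
$$
Since $c_k\in(0,1]$ is nondecreasing, summing gives $\sum A_k\le\sum(\Theta_kt_k^2\,\mathbb ED_k^2+\delta_k)/c_k$.

The lower bound in (4) reads $c_k\ge\frac{3B\Theta_kt_k}{q\rho_c(k+1)}$. As $\rho_n\le4\gamma$, it also gives $c_k\ge c_0\ge B/(q\hat\Lambda_0)$. Hence
$$
\frac{2B}q\sum A_k\le\frac{2\rho_c}3\sum t_k(k+1)\,\mathbb ED_k^2+2\hat\Lambda_0\mathcal S_K .
$$
The triangle inequality and $t_k(k+1)\le t_{k-1}^2$ yield
$$
\tfrac13t_k(k+1)D_k^2\le t_k^2D(y^k,x^{k+1})^2+t_k(k+1)D(x^{k+1},x^k)^2+t_{k-1}^2D(x^k,y^{k-1})^2 .
$$
Multiply by $2\rho_c$ and sum, using $x^0=y^{-1}$. By Assumption 2 and $\rho_c\le4\gamma$,
$$
4\rho_cD(x^{k+1},y^k)^2\le\frac{16\gamma}{1-\alpha}L^2\|x^{k+1}-y^k\|^2\le\chi L^2\|x^{k+1}-y^k\|^2 .
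$$
Thus $\frac{2\rho_c}3\sum t_k(k+1)D_k^2\le\sum H_k$, and (12) follows. $\square$

### A.4. Verifying (8).

The first inequality is
$$
\tfrac94+\tfrac98(s+34)\gamma\le\tfrac{145}{64}+\tfrac98(s+48)\gamma,
$$
which holds term by term. For the second, put $a:=32\gamma\in(0,1)$. Then $N\le23+10a+\frac9{32}(s-2)$ and $q-1\le\frac2{s-1}=2(1-a)$. Using $(7a-4)^2\ge0$, we obtain
$$
(q-1)N\le46(1-a)+20a(1-a)+\tfrac9{16}a<52-46a\le\tfrac{16}a+3a-4 .
$$
The right side is at most $\frac{16}a+\frac{63}{16}a-\frac{31}8=2B-N$. Hence $qN<2B$. $\square$

## Appendix B. Verifying Remark 1(iii).

This example is not used in the proofs above. Let $p=1$, $T=0$, and $\mathbf G(x,\xi)=x+\xi$, with $\xi$ uniform on $\{-1,1\}$. Then $Gx=x$ and $D(x,y)=|x-y|$. Take $L=1$, $\alpha=0$, $0<\eta<\hat\lambda$, $\rho_n=\rho_c=4\gamma\eta$, and $x^0=1$.

For $\theta\in(0,\frac12)$, set $\kappa_0=1$ and $\kappa_k=\theta+2/t_k$ for $k\ge1$. Define $\Theta_k$ by equality in (5). With independent copies $\xi_k$ of $\xi$, put
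$$
\Delta_0:=\Theta_0(\eta-\beta_0)^2>0,\qquad \Delta_k:=(1-\kappa_k)\Delta_{k-1}\ \ (k\ge1),\qquad \widetilde Gy^k:=y^k+\sqrt{\Delta_k}\,\xi_k .
$$
Since $|y^0-y^{-1}|=\eta-\beta_0$, condition (3) holds with $\delta_k=0$. All printed hypotheses of [12, Theorem 3] are satisfied, and neither $\mathcal R_0$ nor $\Delta_0$ depends on $\theta$.

Here $w^{k+1}-\hat w^{k+1}=x^{k+1}-y^k=\eta(d^k-d^{k+1})$, so
$$
\eta(e^k-e^{k-1})=(1-\eta)\hat w^{k+1}+\eta\hat w^k-w^{k+1}.
$$
Moreover, $\mathbb E|e^k-e^{k-1}|^2\ge\Delta_k$. The two summability bounds of [12, Theorem 3(b)] would therefore bound $\sum_kt_k\Delta_k$ uniformly in $\theta$. However, as $\theta\downarrow0$,
$$
\Delta_k\uparrow\Delta_0\prod_{j=1}^k\Big(1-\frac2{t_j}\Big)=\frac{s(s+1)\Delta_0}{t_{k-1}t_k}.
$$
By monotone convergence, $\sum_kt_k\Delta_k\to\infty$. Hence at least one of those bounds fails for small $\theta$. $\square$
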